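# A Local Search Proof of Trevisan's Theorem on Unique Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trevisan (FOCS'05) proved that, in a unique game with $m$ constraints and value at least $1-c\varepsilon^3/\log m$, a $1-\varepsilon$ fraction of the constraints can be satisfied in polynomial time, where $c>0$ is an absolute constant. We give a short, self-contained proof that needs no semidefinite or linear programming and no graph decomposition. The algorithm is a deterministic local search, whose moves are computed once by solving the linear equations of a random walk.

## 1. Introduction

In a *unique game* we must give each variable in a set $V$ a label from an alphabet $S$. Each constraint requires that $v=f(u)$, for two variables $u,v$ and a permutation $f$ of $S$. The *value* of the game is the largest fraction of the constraints that one assignment $A:V\to S$ can satisfy. For instance, the game

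$$y=x+1,\qquad z=y+1,\qquad z=x$$

over the integers modulo 3 has value $2/3$.

We regard the constraints as the edges of a graph $G=(V,E)$, with parallel edges allowed, and write $n=|V|$ and $m=|E|$. Variables that occur in no constraint are discarded, so $n\le 2m$. We assume $m\ge2$, and $\log$ denotes the binary logarithm.

Each edge gives two opposite *arcs*. An arc $e=(u,v)$ has a permutation $f_e$, the opposite arc has its inverse, and $A$ *violates* $e$ if $A(v)\neq f_e(A(u))$. A walk *carries* the label $b$ to the label $a$ if applying the permutations of its arcs, in order, turns $b$ into $a$.

A satisfiable game is easy to solve: in each component, try every label at one vertex and carry it to the others. This method is fragile, since one bad constraint can corrupt all the labels carried across it. Khot [Kho02] conjectured that, for every constant $0<\gamma<1/2$ and a large enough alphabet, it is NP-hard to tell value at least $1-\gamma$ from value at most $\gamma$. A proof of the conjecture has recently been announced [Ope26]. Trevisan [Tre05a] showed that the problem becomes tractable when $\gamma$ is a small multiple of $1/\log m$.

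### 1.1. Our Results

We give a new proof of Trevisan's main theorem.

**Theorem 1 (Trevisan [Tre05a])** *Let $c=1/640$. A deterministic algorithm, running in time polynomial in $m$ and $|S|$, has the following guarantee for every $0<\varepsilon\le1$: if the input is a unique game of value at least $1-c\varepsilon^3/\log m$, then the output satisfies at least a $1-\varepsilon$ fraction of the constraints.*

It follows by choosing the parameter in the next statement.

**Theorem 2** *Given a unique game of value $1-\delta$ and an integer $L\ge1$, one can find an assignment that violates at most a*

$$2\sqrt{\frac{\ln n}{L}}+(4L+1)\delta$$

*fraction of the constraints, deterministically and in time polynomial in $m$, $|S|$ and $\log L$.*

### 1.2. Overview of the Algorithm

Let $p_v(r)$ be the probability that a random walk from $v$, of expected length $L$, ends at $r$. If we guess a label for $r$, then every walk from $v$ to $r$ votes for a label of $v$. A *move* picks a vertex $r$, a label for $r$ and a threshold $\theta$, and gives the winning label to every $v$ with $p_v(r)\ge\theta$. The algorithm makes moves for as long as they help.

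To analyze the final assignment, we consider the moves whose guess agrees with an optimal assignment, and add up the inequalities saying that none of them helps. Two error terms appear. Edges leaving the relabeled set contribute $O(\sqrt{(\log n)/L})$, by an entropy calculation (Lemma 3). Wrong votes contribute $O(L\delta)$, by a union bound (Lemma 4).

### 1.3. Earlier Proofs and Sources of the Ideas

Trevisan's proof solves a semidefinite program with triangle inequalities, and discards the edges on which the solution is poor. It then cuts the graph into pieces of small radius by the Leighton–Rao procedure, and rounds each piece using a geometric lemma. Gupta and Talwar [GT06] use a linear program with cycle constraints, tree embeddings and correlated sampling (see also [AL17]). Chlamtac, Makarychev and Makarychev [CMM06] use a semidefinite program and metric embeddings. These last two algorithms violate only an $O(\delta\log n)$ and an $O(\delta\sqrt{\log n\log|S|})$ fraction of the constraints, respectively. We recover Theorem 1 in full, but not these later improvements.

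Random walks were already used in the full version of Trevisan's paper [Tre05b], in a combinatorial algorithm whose guarantee is weaker than Theorem 1. Voting over walks also appears in the work of Dinur [Din07] and of Kale and Seshadhri [KS11].

The closest work is Yoshida's sublinear-query tester for unique games [Yos26], which has a better dependence on $\varepsilon$ than Theorem 1. It also considers geometrically stopped walks and their most likely labels, and our Lemma 4 is essentially its completeness estimate. Its soundness proof peels off partial labelings, proves an energy contraction for the walk observed on the remaining vertices, and returns to the original walk by Kac's formula.

Our other ingredients also have precedents. Using entropy to compare walks from neighboring vertices is a known technique in probability [EK10, BDKY15], and Lemma 3 is a version of it for stopped walks. The distributions $p_v$ are personalized PageRank vectors, whose threshold sets were used for partitioning by Andersen, Chung and Lang [ACL06]. Averaging over a coordinate and a threshold comes from the rounding of Kleinberg and Tardos [KT02]. Adding up local optimality inequalities for moves that relabel whole sets follows Boykov, Veksler and Zabih [BVZ01].

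Our contribution is the combination of these ideas, in which no relaxation is solved, no partition is constructed and no residual instance is analyzed. None of the results mentioned above is used in the proof.

## 2. Random Walks

A *random arc* $e=(u,v)$ is chosen uniformly from the $2m$ arcs. A *random vertex* is chosen with probability proportional to its degree. Each end of a random arc is a random vertex, and a uniformly chosen arc out of a random vertex is a random arc.

The *walk from $v$* starts at $v$ and repeats the following: with probability $1/(L+1)$ it stops, and otherwise it follows a uniformly chosen arc out of its current vertex. Let $p_v(r)$ be the probability that it stops at $r$. Then $p_v$ is a probability distribution whose support is the connected component of $v$.

**Lemma 3** *For a random arc $(u,v)$, we have $\mathbf E\,\|p_u-p_v\|_1\le 2\sqrt{(\ln n)/L}$.*

PROOF: For distributions $p,q$ on $V$ with the same support, write $H(p)=\sum p\ln(1/p)\le\ln n$ and $D(p\|q)=\sum p\ln(p/q)$, with sums taken over that support.

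Conditioning on the first step of the walk from $u$ gives

$$(L+1)\,p_u(r)\ \ge\ L\cdot\mathbf E[\,p_v(r)\mid u\,].$$

Multiply by $\ln(1/p_u(r))\ge0$, sum over $r$ in the component of $u$, and average over $u$. This gives

$$(L+1)\,\mathbf E\,H(p_u)\ \ge\ L\,\mathbf E\,H(p_v)+L\,\mathbf E\,D(p_v\|p_u).$$

Since $u$ and $v$ have the same distribution, $\mathbf E\,D(p_v\|p_u)\le \mathbf E\,H(p_u)/L\le(\ln n)/L$.

By concavity of the square root, it remains to check that $\|p-q\|_1^2\le4D(p\|q)$. This weak form of Pinsker's inequality follows from $\ln z\ge1-1/z$ and Cauchy–Schwarz:

$$D(p\|q)\ \ge\ 2\sum p\left(1-\sqrt{q/p}\right)\ =\ \sum(\sqrt p-\sqrt q)^2\ \ge\ \frac{\|p-q\|_1^2}{\sum(\sqrt p+\sqrt q)^2}\ \ge\ \frac{\|p-q\|_1^2}{4}.\qquad\square$$

## 3. The Local Search Algorithm for General Unique Games

### 3.1. The Moves

For $r\in V$ and $a\in S$, let $q_{r,a}(v,b)$ be the probability that the walk from $v$ stops at $r$ and carries $b$ to $a$. The constraints are permutations, so each walk carries exactly one label to $a$. Hence

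$$\sum_{b\in S}q_{r,a}(v,b)=p_v(r).\tag{1}$$

Let $B_{r,a}(v)$ be a label $b$ that maximizes $q_{r,a}(v,b)$, with ties broken by a fixed order. For $\theta\in[0,1]$, let

$$U_{r,\theta}=\{v: p_v(r)\ge\theta\}.$$

The *move* $(r,a,\theta)$ overwrites the current assignment with $B_{r,a}$ on $U_{r,\theta}$, and leaves the other labels unchanged. The algorithm is the following.

1. Start from an arbitrary assignment $X$.
2. While some move decreases the number of constraints violated by $X$, apply it.
3. Output $X$.

Step 2 makes at most $m$ moves. Every nonempty $U_{r,\theta}$ equals $U_{r,p_w(r)}$ for some vertex $w$, so there are at most $n^2|S|$ moves to try. To compute them, condition on the first step of the walk:

$$(L+1)\,q_{r,a}(v,b)=\mathbf 1[(v,b)=(r,a)]+\frac{L}{\deg v}\sum_{e=(v,w)}q_{r,a}(w,f_e(b)).$$

For each $(r,a)$ this is a linear system in $n|S|$ unknowns. Its matrix is $(L+1)I-LM$ with $M$ stochastic, and so is invertible. Gaussian elimination solves it exactly in time polynomial in $m$, $|S|$ and $\log L$, and (1) then gives the numbers $p_v(r)$.

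### 3.2. The Voting Procedure: Analysis for Correct Guesses

Fix an optimal assignment $A$, which violates a $\delta$ fraction of the constraints, and write $B_r=B_{r,A(r)}$.

**Lemma 4** *For a random vertex $v$, we have*

$$\mathbf E\sum_{r:\,B_r(v)\ne A(v)}p_v(r)\ \le\ 2L\delta.$$

PROOF: Call a walk *bad* if it uses an arc violated by $A$. A walk from $v$ to $r$ that is not bad carries $A(v)$ to $A(r)$.

If $B_r(v)\neq A(v)$, then $q_{r,A(r)}(v,A(v))\le p_v(r)/2$, by (1) and the choice of $B_r(v)$. In that case, with probability at least $p_v(r)/2$ the walk from $v$ stops at $r$ and is bad. So the sum in the lemma is at most twice the probability that the walk from $v$ is bad.

The walk from a random vertex takes an $i$-th step with probability $(L/(L+1))^i$, and given that it does, that step is a random arc. It is therefore bad with probability at most $\sum_{i\ge1}(L/(L+1))^i\,\delta=L\delta$. $\square$

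### 3.3. Local Optima: Proof of Theorems 1 and 2

PROOF: [Of Theorem 2] Let $X$ be the output of the algorithm. Fix $r$ and $\theta$, write $U=U_{r,\theta}$, and let $X'$ be the result of applying the move $(r,A(r),\theta)$ to $X$. This move does not improve $X$, and it affects only arcs with an end in $U$. Among those arcs, therefore, $X$ violates no more than $X'$ does.

If such an arc is violated by $X'$, then at least one of the following holds:

- exactly one of its ends is in $U$;
- both of its ends are in $U$, and $A$ violates it;
- it has an end in $U$ at which $B_r$ differs from $A$.

Thus, for a random arc $e=(u,v)$,

$$\begin{aligned}\mathbf{Pr}[v\in U,\ X\text{ violates }e]\ \le\ &\mathbf{Pr}[\text{exactly one of }u,v\text{ is in }U]\\ &+\mathbf{Pr}[v\in U,\ A\text{ violates }e]\\ &+2\,\mathbf{Pr}[v\in U,\ B_r(v)\ne A(v)].\end{aligned}$$

Now integrate over $\theta\in[0,1]$ and sum over $r\in V$. For a fixed arc and a fixed $r$, the thresholds that put $v$ in $U$ form an interval of length $p_v(r)$. Those that put exactly one of $u,v$ in $U$ form an interval of length $|p_u(r)-p_v(r)|$. Since $\sum_r p_v(r)=1$, we obtain

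$$\begin{aligned}\mathbf{Pr}[X\text{ violates }e]\ &\le\ \mathbf E\,\|p_u-p_v\|_1+\delta+2\,\mathbf E\sum_{r:\,B_r(v)\ne A(v)}p_v(r)\\ &\le\ 2\sqrt{\frac{\ln n}{L}}+\delta+4L\delta,\end{aligned}$$

where the last step uses Lemmas 3 and 4. The running time was bounded in Section 3.1. $\square$

PROOF: [Of Theorem 1] Run the algorithm for every power of two $L\le256m^3$, and keep the best output. This takes time polynomial in $m$ and $|S|$.

If $\varepsilon\ge1/(2m)$, then one of these values satisfies

$$32\,\varepsilon^{-2}\log m\ \le\ L\ \le\ 64\,\varepsilon^{-2}\log m.$$

We have $\ln n\le\ln(2m)\le2\log m$ and $\delta\le\varepsilon^3/(640\log m)$. By Theorem 2, the fraction of violated constraints is at most

$$2\sqrt{\frac{2\log m}{L}}+5L\delta\ \le\ \frac\varepsilon2+\frac\varepsilon2\ =\ \varepsilon.$$

If $\varepsilon<1/(2m)$, then the promise gives $\delta<1/m$, and so $\delta=0$. The previous case now applies with $1/(2m)$ in place of $\varepsilon$, and shows that the output violates no constraint. $\square$
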